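\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Ex}{\mathsf{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Computing the finite-horizon bandit index: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Ni\~no-Mora's theorem that
the recursive adaptive-greedy algorithm computes all finite-horizon index
values of an $n$-state bandit, up to horizon $T$, in $O(T^2n^3)$ time and
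$O(Tn^2)$ space. The original proof passes to an infinite-horizon project and
specializes an algorithm from the polyhedral theory of restless bandits. The
present proof is an induction on the horizon. It shows that each stage of the
algorithm lists the affine pieces of an optimal-stopping value, regarded as a
function of the charge per play, and reports its zeros. Ties and the
undiscounted case need no separate treatment. The same argument gives the known
bounds for sparse and countable-state projects. Interleaving the stages further
lowers the space requirement to $O(Tn)$.
\end{abstract}

\section{Introduction}
\label{s:intro}
This paper concerns the recursive adaptive-greedy (RAG) algorithm of
\citet{nm11}, which computes the finite-horizon analogue of the Gittins index
exactly. We prove its validity and complexity bounds directly from the
definition of the index.

\subsection{The finite-horizon average-productivity index}
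A project moves on a set $\X$ of $n$ states. When played in state $i$, it yields
the reward $R(i)\in\mathbb{R}$ and moves to state $j$ with probability $p(i,j)$.
The discount factor is $0<\beta\le1$, and $X(t)$ is the state after $t$ plays.
For a stopping rule $\tau\ge1$ and an initial state $i$, let
\[
f^\tau(i)\triangleq\Ex_i\left[\sum_{t=0}^{\tau-1}\beta^tR\big(X(t)\big)\right],
\qquad
g^\tau(i)\triangleq\Ex_i\left[\sum_{t=0}^{\tau-1}\beta^t\right]\ge1 .
\]
The \emph{average-productivity} (AP) index of state $i$ with $d$ periods to go is
\begin{equation}
\label{eq:index}
\lambda^*(d,i)\triangleq\max_{1\le\tau\le d}\frac{f^\tau(i)}{g^\tau(i)} .
\end{equation}
We let $\tau$ range over the finitely many nonrandomized rules. Nothing is lost,
as the ratio of a randomized rule is a weighted average of their ratios.

The index goes back to \citet{bjk56}. It determines the optimal policy when the
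project competes with an arm of known constant reward. For $\beta<1$ it tends,
as $d\to\infty$, to the Gittins index; see \citet{gi79}.

\subsection{Exact computation of the index}
The main result of \citet[Theorem~3.4]{nm11} is that RAG finds all $Tn$ values
$\lambda^*(d,i)$ with $d\le T$ in $O(T^2n^3)$ time and $O(Tn^2)$ space.
Time counts exact arithmetic operations and comparisons. Space counts stored
numbers other than the input and the output. References to that paper follow
the numbering of its arXiv version.

We prove this theorem for the same algorithm and under the same hypotheses.
The simplification comes from the choice of invariant. RAG carries two vectors
$\bw$ and $\br$, which the original proof follows as work and reward measures
along a chain of continuation sets. We use only the fact that
$\br-\lambda\bw$ equals an optimal-stopping value for all charges $\lambda$ in a
known interval. The one-step optimality equation carries this fact from one
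horizon to the next, and the ratio $r(i)/w(i)$ that RAG reports is just the
zero of a line.

Section~\ref{s:prev} discusses the original proof and related work.
Section~\ref{s:proof} contains the new proof, which relies on no cited result.
Section~\ref{s:count} applies it to countable-state projects,
Section~\ref{s:inter} lowers the space bounds, and Section~\ref{s:concl}
sums up.

\section{Previous approaches to validating index algorithms}
\label{s:prev}
We describe first the argument being replaced, and then the sources of the ideas
that replace it.

\subsection{The restless-bandit approach}
The only earlier proof of the theorem that we know of is that of
\citet[Sec.~3]{nm11}. It has five parts.
\begin{enumerate}
\item The AP index is identified with a modified Gittins index of an
infinite-horizon project with $Tn+1$ states, one of them uncontrollable.
\item That index is computed by the one-pass adaptive-greedy algorithm of
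\citet{nm01,nm02}. Its validity is imported from the polyhedral theory of partial
conservation laws, which is reviewed in \citet[Sec.~3]{nm20}.
\item The search is confined to a family of nested continuation sets, by a
structural result of \citet{bjk56}.
\item Two four-part lemmas describe how reward and work measures respond when
a continuation set grows.
\item The chain of sets built for horizon $d$ is matched with the chain built
for horizon $d-1$, which turns the one-pass algorithm into RAG.
\end{enumerate}
One could replace parts 2 and 3 by adapting the largest-index-first algorithm of
\citet{vwb85} to the uncontrollable state. That would again validate a one-pass
algorithm, and would leave the passage to RAG to be made. The proof below
dispenses with the auxiliary project, the one-pass algorithm and the family of
sets. What remains of part 4 is the single identity~(\ref{eq:wr}).

\subsection{The parametric approach}
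It is classical to characterize an index as a break-even value in a parametric
stopping problem. This is the calibration idea of \citet{bjk56}, \citet{gi79}
and \citet{wh80}; in fractional programming it is associated with \citet{di67}.
\citet[Sec.~2.1]{nm11} uses it on a fixed grid, as an approximate method against
which RAG is compared. Lemma~\ref{lma:q} belongs to this tradition and is not new.

Nor is it new to follow a piecewise-linear value function exactly.
\citet{ka86} obtains the Gittins index by parametric linear programming, and
\citet{ggk23} obtain Whittle and Gittins indices by sweeping the parameter.
\citet{gkn09} compute the related ratio index by building piecewise-linear curves
backwards through an acyclic state space. Closest in spirit to our argument is
the work of \citet[Sec.~4]{shs18}, who compose parametric value functions along
the stages of a job. For a fixed sequence of stages with discrete sizes, they
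store these functions as lists and combine them by a merge-like operation.
What we add is the observation that RAG, as it stands, is a computation of this
kind, and the short proof that results.

\section{Validity of the recursive index computation}
\label{s:proof}
Write $\bR=(R(i))_{i\in\X}$ and $\bB=(\beta p(i,j))_{i,j\in\X}$. Let
$\bB(\cdot,j)$ be column $j$ of $\bB$, let $\one$ be the vector of ones, and let
$x^+=\max\{x,0\}$, taken componentwise for vectors.

\subsection{The RAG algorithm}
\label{s:alg}
RAG runs in stages $d=1,\ldots,T$. Each stage writes a list of \emph{records}
$(s,i,\nu,\bw,\br)$, consisting of a \emph{label} $(s,i)$, a real \emph{level}
$\nu$, and two vectors indexed by $\X$. The value that RAG reports for
$\lambda^*(d,i)$ is the level of the record labeled $(d,i)$ in the list of
stage $d$.

Stage $1$ writes the $n$ records $(1,i,R(i),\one,\bR)$ in nonincreasing order of
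$R(i)$. Stage $d\ge2$ is shown in Table~\ref{tab:rag}. Ties in the sorting and in
the choice of a maximizer are broken arbitrarily. Since $\bB$ is nonnegative,
every vector $\bw$ that occurs satisfies $\bw\ge\one$.

\begin{table}[htb]
\caption{Stage $d\ge2$ of Ni\~no-Mora's RAG algorithm.}
\label{tab:rag}
\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Input:} the list $(s_l,i_l,\nu_l,\bw_l,\br_l)$, $1\le l\le L$, of stage $d-1$\\
\textbf{Output:} the list of stage $d$
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
$l:=1$; \ $A:=\emptyset$; \ $U:=\X$; \ $[\bw\;\;\br]:=[\one\;\;\bR]$\\
\textbf{while} $U\ne\emptyset$ \textbf{do}\\
\> \textbf{pick} $i\in U$ maximizing $r(i)/w(i)$\\
\> \textbf{if} $r(i)/w(i)\ge\nu_l$ \textbf{then} \ \{\emph{assignment step}\}\\
\>\> \textbf{write} $\big(d,i,r(i)/w(i),\bw,\br\big)$; \ $U:=U\setminus\{i\}$\\
\> \textbf{else} \ \{\emph{transfer step}\}\\
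\>\> \textbf{write} $(s_l,i_l,\nu_l,\bw,\br)$\\
\>\> \textbf{if} $s_l=d-1$ \textbf{then}\\
\>\>\> $[\bw\;\;\br]:=[\bw\;\;\br]+\bB(\cdot,i_l)\,[w_l(i_l)\;\;r_l(i_l)]$;
       \ $A:=A\cup\{i_l\}$\\
\>\> \textbf{else}\\
\>\>\> $[\bw\;\;\br]:=[\one\;\;\bR]+\sum_{j\in A}\bB(\cdot,j)\,[w_{l+1}(j)\;\;r_{l+1}(j)]$\\
\>\> \textbf{end if}\\
\>\> $l:=l+1$\\
\> \textbf{end if}\\
\textbf{end while}
\end{tabbing}
\end{minipage}}
\end{center}
\end{table}

Table~\ref{tab:rag} differs from Table~4 of \citet{nm11} only in notation.
There, $A$ and $U$ are $A_{d-1}$ and $\X\setminus A_d$, the label $(s_l,i_l)$ is
$(s^l_{d-1},i^l_{d-1})$, the level $\nu_l$ is the value stored for that label,
and $\bw_l,\br_l$ are $\bw^{l-1}_{d-1},\br^{l-1}_{d-1}$.

\subsection{The net value recursion}
Suppose that each play costs $\lambda\in\mathbb{R}$ and that the first play is
compulsory. The best net value with $d$ periods to go is
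\begin{equation}
\label{eq:q}
q_d(i;\lambda)\triangleq\max_{1\le\tau\le d}\big\{f^\tau(i)-\lambda g^\tau(i)\big\},
\qquad \bq_d(\lambda)\triangleq\big(q_d(i;\lambda)\big)_{i\in\X}.
\end{equation}

\begin{lemma}
\label{lma:q}
For every state $i$ and charge $\lambda$:
\begin{itemize}
\item[\textup{(a)}] $q_d(i;\lambda)$ is positive, zero or negative according as
$\lambda^*(d,i)-\lambda$ is.
\item[\textup{(b)}] $\bq_d(\lambda)=\bR-\lambda\one+\bB\,\bq_{d-1}(\lambda)^+$
for $d\ge2$.
\item[\textup{(c)}] $\lambda^*(d,i)\ge\lambda^*(d-1,i)$ for $d\ge2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Each of the finitely many terms in (\ref{eq:q}) has the sign of
$f^\tau(i)/g^\tau(i)-\lambda$.

(b) The first play nets $R(i)-\lambda$. Separately for each next state $j$, one
may then stop, which is worth $0$, or follow any rule with horizon $d-1$ from
$j$, the best of which is worth $q_{d-1}(j;\lambda)$.

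(c) Every rule allowed in (\ref{eq:index}) for horizon $d-1$ is allowed for
horizon $d$.
\end{proof}

\subsection{What a stage computes}
Given a list with levels $\nu_1,\nu_2,\ldots$, put $\nu_0=+\infty$, and call
$I_l\triangleq\{\lambda\in\mathbb{R}\colon\nu_l\le\lambda\le\nu_{l-1}\}$ the
\emph{interval} of record $l$. It may be a single point.

\begin{proposition}
\label{pro:inv}
Each stage $d$ ends without reading past the end of its input, and its list has
the following properties.
\begin{itemize}
\item[\textup{(i)}] The levels are nonincreasing. For each state $i$, exactly one
record is labeled $(d,i)$, and its level is $\lambda^*(d,i)$.
\item[\textup{(ii)}] The vectors $\bw,\br$ of each record satisfy
$\br-\lambda\bw=\bq_d(\lambda)$ for all $\lambda$ in its interval.
\end{itemize}
\end{proposition}
\begin{proof}
The case $d=1$ holds because $\lambda^*(1,i)=R(i)$ and
$\bq_1(\lambda)=\bR-\lambda\one$. Let $d\ge2$ and assume the result for $d-1$.
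Subscripts $l$ will refer to the input list, of length $L$. Let \emph{phase} $l$
consist of the steps that begin with the pointer at $l$. The quantities $A$,
$\bw$ and $\br$ change only in passing from one phase to the next.

\smallskip
\emph{The vectors.} In phase $l\le L$, the set $A$ consists of the states $j$
whose label $(d-1,j)$ occurs before record $l$, and
\begin{equation}
\label{eq:wr}
[\bw\;\;\br]=[\one\;\;\bR]+\sum_{j\in A}\bB(\cdot,j)\,[w_l(j)\;\;r_l(j)] .
\end{equation}
Indeed, this holds for $l=1$, and a transfer with $s_l<d-1$ imposes it for $l+1$.
A transfer with $s_l=d-1$ adds the term for the new member of $A$. That suffices,
because record $l$ then came from an assignment step or from stage $1$, so that
records $l$ and $l+1$ carry the same vectors.

Let $\lambda\in I_l$. By (i) for $d-1$, we have
$\lambda^*(d-1,j)\ge\nu_{l-1}\ge\lambda$ for $j\in A$, and
$\lambda^*(d-1,j)\le\nu_l\le\lambda$ for $j\notin A$. By Lemma~\ref{lma:q}(a),
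$q_{d-1}(\cdot\,;\lambda)$ is therefore nonnegative on $A$ and nonpositive off $A$.
Now (\ref{eq:wr}), (ii) for $d-1$ and Lemma~\ref{lma:q}(b) give
\begin{equation}
\label{eq:line}
\br-\lambda\bw
=\bR-\lambda\one+\sum_{j\in A}\bB(\cdot,j)\,q_{d-1}(j;\lambda)
=\bq_d(\lambda),\qquad\lambda\in I_l .
\end{equation}

\emph{The ratios.} Suppose that every $i\in U$ has $\lambda^*(d,i)<\nu_{l-1}$
when phase $l$ begins, as is the case for $l=1$. For such an $i$, apply
(\ref{eq:line}) and Lemma~\ref{lma:q}(a) at one point of $I_l$:
\begin{itemize}
\item if $\lambda^*(d,i)\ge\nu_l$, take $\lambda=\lambda^*(d,i)$ to get
$r(i)/w(i)=\lambda^*(d,i)$;
\item if $\lambda^*(d,i)<\nu_l$, take $\lambda=\nu_l$ to get $r(i)/w(i)<\nu_l$.
\end{itemize}
So phase $l$ assigns precisely the states of the first kind, with their true
indices as levels, in nonincreasing order. If any state remains, a transfer
writes the level $\nu_l$, and the supposition holds for phase $l+1$. No state
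can remain in phase $L$, since $\lambda^*(d,i)\ge\lambda^*(d-1,i)\ge\nu_L$ by
Lemma~\ref{lma:q}(c) and (i) for $d-1$. Hence the stage assigns each state once
and ends without transferring record $L$.

Finally, the levels written in phase $l$ are nonincreasing and lie in $I_l$, and
the level just before them is $\nu_{l-1}$. This completes (i). It also shows that
the intervals of these new records lie in $I_l$, so (\ref{eq:line}) gives (ii).
\end{proof}

\subsection{Validity and complexity}

\begin{theorem}[Theorem 3.4 in \citealp{nm11}]
\label{the:main}
For every $n$-state project, every $0<\beta\le1$ and every horizon $T$, the RAG
algorithm returns $\lambda^*(d,i)$ for all $1\le d\le T$ and $i\in\X$, using
$O(T^2n^3)$ time and $O(Tn^2)$ space.
\end{theorem}
\begin{proof}
The values are correct by Proposition~\ref{pro:inv}(i). Stage $1$ writes $n$
records in $O(n^2)$ time. Each later stage makes $n$ assignments and at most one
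transfer per input record, and each step writes one record. So stage $d$ takes at
most $dn$ steps. A step costs $O(n^2)$, which gives
$\sum_{d\le T}dn\cdot O(n^2)=O(T^2n^3)$ in all. Only two lists are needed at a
time, each with at most $Tn$ records of size $O(n)$.
\end{proof}

As an illustration, take the example in the online supplement to \citet{nm11},
where $\beta=1$, $\bR=(0.5,0.9,0.3)$ and $\bB(\cdot,2)=(0.4,0.45,0.6)$. Stage $1$
has levels $0.9,0.5,0.3$. In stage $2$, phase $1$ assigns $\lambda^*(2,2)=0.9$.
In phase $2$ we have $A=\{2\}$, and (\ref{eq:line}) reads
\[
\bq_2(\lambda)=(0.86,\,1.305,\,0.84)-\lambda\,(1.4,\,1.45,\,1.6),
\qquad 0.5\le\lambda\le0.9 .
\]
The first and third components vanish inside this interval. Thus
$\lambda^*(2,1)=0.86/1.4\approx0.6143$ and $\lambda^*(2,3)=0.84/1.6=0.525$, in
agreement with the supplement.

\subsection{Sparse transitions}
Call a project \emph{sparse} if each state has at most $N$ successors, where $N$
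is a fixed constant and the successors of each state are given as a list.

\begin{proposition}[Proposition 3.6 in \citealp{nm11}]
\label{pro:sparse}
On a sparse project, RAG takes $O(T^2n^2)$ time.
\end{proposition}
\begin{proof}
Either update in Table~\ref{tab:rag} takes one pass over the at most $Nn$ nonzero
entries of $\bB$. So each of the $O(T^2n)$ steps costs $O(n)$.
\end{proof}

\section{Countable-state projects}
\label{s:count}
Let the project now be sparse, with a countable state space and initial state
$i_0$. Let $\X_s(i_0)$ be the finite set of states reachable from $i_0$ in at most
$s$ plays. With $d$ periods to go, the index is needed only on
$S_d\triangleq\X_{T-d}(i_0)$. The algorithm $\mathrm{RAG}(i_0)$ of
\citet[Table~5]{nm11} is that of Section~\ref{s:alg}, with $S_d$ in place of $\X$
at stage $d$, both as the set of states to be assigned and as the index set of
$\bw$ and $\br$.

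\begin{theorem}[Theorem 4.3 in \citealp{nm11}]
\label{the:count}
$\mathrm{RAG}(i_0)$ returns $\lambda^*(d,i)$ for all $1\le d\le T$ and $i\in S_d$.
If $|\X_s(i_0)|=O(s^2)$, it uses $O(T^6)$ time and $O(T^5)$ space.
\end{theorem}
\begin{proof}
Only finitely many paths of a given length leave each state, so
Lemma~\ref{lma:q} is unaffected. The proof of Proposition~\ref{pro:inv} relates
the state sets of consecutive stages in two places. Equation~(\ref{eq:line})
needs all successors of states in $S_d$ to lie in $S_{d-1}$. The bound
$\lambda^*(d-1,i)\ge\nu_L$ needs $S_d\subseteq S_{d-1}$. Both hold by the
definition of $S_d$, so the proposition holds on these sets.

Under the growth condition, each list has at most $\sum_{d\le T}|S_d|=O(T^3)$
records. Each record takes $O(T^2)$ space and, by sparsity, $O(T^2)$ time.
There are $T$ lists, of which two are kept at a time.
\end{proof}

\section{Interleaved implementation of the RAG algorithm}
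\label{s:inter}
Table~\ref{tab:rag} shows that a stage reads its input once, from front to back,
and never reads its own output. The lists therefore need not be stored, and the
space can be brought down to the order of the number of index values sought.
This remark plays no part in the preceding proofs.

\begin{proposition}
\label{pro:space}
The steps of the algorithm can be scheduled so that the space bounds in
Theorems~\ref{the:main} and~\ref{the:count} become $O(Tn)$ and $O(T^3)$,
respectively, with the same time bounds.
\end{proposition}
\begin{proof}
Let each stage $d<T$ pause after a step that writes a record, and resume when
stage $d+1$ asks for another record. Run stage $T$ to its end in this way. Then
finish stages $T-1,\ldots,1$ in turn, discarding the records of the stage being
finished. Each index value is reported when it is assigned. Every stage performs
the same steps as before, so the results and time bounds are unchanged.

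At any moment a stage holds only its pointer, $A$, $U$, $\bw$, $\br$, and input
records $l$ and $l+1$; stage $1$ holds the sorted order of the states. Entries of
$\bB$ are formed from the input when needed. Each of the $T$ stages thus uses
$O(n)$ space, or $O(T^2)$ in the setting of Theorem~\ref{the:count}.
\end{proof}

This schedule gives up the large matrix products of the block implementation in
\citet[Sec.~5]{nm11}, and we make no claim about its speed in practice.

\section{Conclusions}
\label{s:concl}
A stage of RAG applies the recursion
$\bq_d=\bR-\lambda\one+\bB\,\bq_{d-1}^+$ to a list of affine pieces, and adds a
breakpoint wherever a component of $\bq_d$ reaches zero. Its validity and its
complexity bounds follow from this description by induction on the horizon.
In this sense RAG is the calibration method made exact: the index values for
shorter horizons form a grid between whose points the net value is affine.

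\end{document}
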